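# The Price of Interpretability in Contextual Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost when a contextual distributionally robust policy must be a shallow soft regression forest. Consider the causal Sinkhorn model with quadratic transport cost, $M$ observed covariates in $\mathbb R^d$, penalty $\lambda$, regularization $\epsilon\ge0$, and a convex loss of range $B$. We prove that the worst-case gap between the best forest of depth $D$ and the best measurable policy is of exact order
$$\min\Big\{B,\ \frac{B\log M}{D}+\sqrt{\frac{B\lambda\epsilon\,d\log M}{D}}\Big\},$$
provided $M\ge d^3$ and $D+\log M$ is at most a small multiple of $d$. The lower bound allows any number of trees. The upper bound is attained by one soft tree whose gates depend on neither the loss nor the outcomes, and whose leaves solve a convex program. Hence, in the Wasserstein case, logarithmic depth suffices for any covariate configuration and any level of robustness. In contrast, strong entropic regularization can force depth linear in $d$, even for a single-product newsvendor. Hard trees can need linear depth for every $\epsilon$.

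## 1 Introduction

In contextual stochastic optimization, a decision-maker observes a covariate and acts before an uncertain outcome is revealed (Sadana et al., 2025). Contextual distributionally robust optimization (DRO) protects the resulting policy against shifts of the data distribution. Yang et al. (2026) measure such shifts by a causal transport distance. Zhang and Wang (2026) add the entropic regularization of Wang et al. (2025) and obtain the Causal Sinkhorn DRO (Causal-SDRO) model.

The optimum of this model ranges over all measurable policies. Zhang and Wang (2026) ask for decision rules that are both tractable and interpretable, and they propose the soft regression forest (SRF). Their experiments use trees of logarithmic depth, and their algorithm reaches a stationary point in the forest's parameters. This does not tell us whether any shallow forest is close to the optimal policy. Classical approximation rates give little help, since they require smoothness and deteriorate with the dimension. We therefore study the following question.

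> *How deep must a soft regression forest be to compete with the optimal robust policy?*

Our contributions are as follows.

1. We find the worst-case optimality gap of depth-$D$ forests up to universal constants, jointly in all six parameters (Theorem 1). The dimension enters the rate only through the product $\lambda\epsilon d$.
2. We construct a soft tree that attains this rate for all convex losses with the same gates (Theorem 2). No bound on the diameter or separation of the covariates is needed, and no Lipschitz condition on the loss. Fitting the leaves is a convex program, whose value also certifies near-optimality among all policies.
3. We give two obstructions that hold already for the newsvendor (Theorem 3). When the factor $e^{B/\lambda\epsilon}$ in the convergence analysis of Zhang and Wang (2026) is polynomial in $M$, shallow forests can be far from optimal. For every $\epsilon$, the same is true of shallow forests whose decisions are dominated by a few routes.

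Section 2 describes the model and Section 3 states the main result. Section 4 gives the construction, Section 5 treats the newsvendor, and Section 6 concludes. Related work and all proofs are in the appendix.

*Notation.* We write $[M]=\{1,\dots,M\}$, $\Delta_M$ for the probability simplex, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural and $\operatorname{sign}(0)=1$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2 The Causal-SDRO Model and Soft Regression Forests

The data consist of distinct covariates $\hat x_1,\dots,\hat x_M\in\mathbb R^d$, where $M,d\ge2$. Covariate $\hat x_m$ has probability $\hat p_m$ and outcomes $\hat y_{m,1},\dots,\hat y_{m,n_m}\in\mathbb R^{d_y}$. A policy is a Borel map $f:\mathbb R^d\to\mathcal Z$, and the loss is $\Psi(z,y)$. We use the squared Euclidean transport cost and Lebesgue reference measures.

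Fix $\lambda>0$ and $\epsilon\ge0$. Let $\xi\sim\mathcal N(0,\frac\epsilon2 I)$ in the appropriate dimension, and define
$$\mathcal S[h](u):=\begin{cases}\lambda\epsilon\log\mathbb E\exp\big(h(u+\xi)/\lambda\epsilon\big),&\epsilon>0,\\ \sup_v\{h(v)-\lambda\|v-u\|^2\},&\epsilon=0.\end{cases}\tag{1}$$
The robust objective is
$$F(f):=\sum_{m=1}^M\hat p_m\,\mathcal S[G_m\circ f](\hat x_m),\qquad G_m(z):=\frac1{n_m}\sum_{i=1}^{n_m}\mathcal S[\Psi(z,\cdot)](\hat y_{m,i}).\tag{2}$$
For $\epsilon>0$, this is the dual form of soft-constrained Causal-SDRO (Zhang and Wang, 2026). For $\epsilon=0$, it is the dual form of the causal Wasserstein model (Yang et al., 2026). When all $n_m=1$, it reduces to ordinary Sinkhorn or Wasserstein DRO. Let $F^*$ be the infimum of $F$ over all policies.

**Assumption 1.** The set $\mathcal Z\subset\mathbb R^{d_z}$ is compact and convex. The loss $\Psi$ is Borel and convex in $z$, and $\Psi(z,y)-\Psi(z',y)\le B$ for all $z,z',y$. Each $G_m$ is finite.

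The operator $\mathcal S$ is monotone and convex, and it commutes with adding constants. So each $G_m$ is convex and satisfies $G_m(z)-G_m(z')\le B$.

**Definition 1 (Soft Regression Forest; Zhang and Wang, 2026).** In a soft tree, each internal node sends $x$ to its left child with probability $1/(1+e^{-\langle w,x\rangle-b})$, where $(w,b)$ is the node's gate. Each leaf $l$ holds a decision $z_l\in\mathcal Z$. The tree outputs $\sum_lp_l(x)z_l$, where $p_l(x)$ is the probability of reaching $l$. An SRF is the average of finitely many soft trees. For $D\ge2$, let $\mathcal F_D$ be the set of SRFs whose trees have depth at most $D$. ◇

Neither the number of trees nor the size of the gate weights is restricted. Any tree can be made full by duplicating leaves. A *hard* gate is the deterministic test $\langle w,x\rangle+b\ge0$, and a hard tree has only hard gates.

**Definition 2 (Price of Interpretability).** Given $(M,d,B,\lambda,\epsilon)$, let
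$$\mathsf P(D):=\sup\Big\{\inf_{f\in\mathcal F_D}F(f)-F^*\Big\},$$
where the supremum is over all data sets, decision sets and losses satisfying Assumption 1. ◇

**Example 1 (Feature-based Newsvendor Problem).** With one product and unit holding and stock-out costs, $\Psi(z,y)=|z-y|$. Assumption 1 holds when $\mathcal Z$ is an interval of length $B$. We return to this example in Section 5. ♣

## 3 The Price of Interpretability

**Theorem 1 (Sharp Rate).** *There are universal constants $c,C>0$ such that the following holds. Suppose that $M\ge d^3$ and $D+\log M\le cd$. Then, for all $B,\lambda>0$ and $\epsilon\ge0$,*
$$c\,\mathcal R\le\mathsf P(D)\le C\,\mathcal R,\qquad \mathcal R:=\min\Big\{B,\ \frac{B\log M}{D}+\sqrt{\frac{B\lambda\epsilon\,d\log M}{D}}\Big\}.$$

The proof is in Appendix B.6. Theorem 2 below gives an upper bound with no restriction on $M$, $d$ or $D$.

**Remark 1 (Required Depth).** Let $M\ge d^3$ and $\log M\le cd$. For $0<\delta<c$, put
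$$D_\delta:=\Big(\frac1\delta+\frac{\lambda\epsilon d}{B\delta^2}\Big)\log M.$$
To guarantee a gap of at most $\delta B$, depth $c\min\{d,D_\delta\}$ is necessary. Depth $CD_\delta$ is sufficient whenever this number is at most $d$. Thus, for fixed $\delta$ and $\log M=o(d)$, depth $O(\log M)$ suffices if and only if $\lambda\epsilon d=O(B)$. ♣

The two terms of $\mathcal R$ have different causes. The adversary can move $k$ observed covariates to their average. A tree that cannot recognize the components of this average can lose order $B/k$, and naming them takes about $k\log M$ bits. This gives the first term. When $\epsilon>0$, the adversary also adds Gaussian noise in all $d$ directions at no cost. An unrestricted policy can filter out this noise, whereas a route sees only $D$ projections. This gives the second term.

## 4 A Near-Optimal Soft Regression Tree

We do not approximate the optimal policy directly. Instead, we route $x$ to a prototype that is, on average, almost as close as $x$ to every observed covariate. The adversary then gains little when the policy acts on the prototype in place of $x$. From now on, let
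$$L:=\log(2MdD).$$

### 4.1 Construction of the Gates

Let $N_k$ be the set of averages of $k$ observed covariates, with repetitions allowed. It contains every $\hat x_m$, and $|N_k|\le M^k$. Write $\rho_k(x):=\min_{v\in N_k}\|x-v\|$.

**Proposition 1 (Routing Inequality).** *There is a universal constant $C_0$ with the following property. Let $k\ge4$ be an integer such that $\theta:=C_0kL/D\le1/2$. For any covariates, there are a soft tree of depth at most $D$ and prototypes $v_l\in\mathbb R^d$, one for each leaf, such that for all $x\in\mathbb R^d$ and $m\in[M]$,*
$$\sum_lp_l(x)\min\{1,\|v_l-\hat x_m\|^2\}\le\frac{10}k+\|x-\hat x_m\|^2-(1-\theta)\rho_k(x)^2.\tag{3}$$

The negative term in (3) is what removes most of the Gaussian noise. The proof is in Appendix B.2. It builds the tree from Algorithm 1, which accesses $x$ only through hard gates.

**Algorithm 1 (Randomized routing with parameters $k$ and $n$).** All vectors $g$ and $g_t$ are fresh standard Gaussians.

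1. *Search.* Give each point of $N_k$ weight one. Repeat the following $n$ times: draw a pivot $V\in N_k$ with probability proportional to its weight, query $\sigma=\operatorname{sign}\langle g,x-V\rangle$, and halve the weight of every $v$ with $\sigma\langle g,v-V\rangle\le0$. Then find the pivot $x_0$ nearest to $x$ by $n-1$ distance comparisons. Each comparison is affine in $x$.
2. *Direction.* Set $\tilde u=\frac{\sqrt{\pi/2}}{n}\sum_{t=1}^n\operatorname{sign}\langle g_t,x-x_0\rangle\,g_t$.
3. *Length.* For $\lceil n/L\rceil$ vectors $g$, use bisection to find $\langle g,x-x_0\rangle$, clipped to $[-n^3,n^3]$, to accuracy $1/n$. Let $\tilde r$ be $\sqrt{\pi/2}$ times the mean absolute value of the results. Set $\tilde x=x_0+\tilde r\tilde u$.
4. *Prototype.* For $\gamma\in\Delta_M$, write $\bar x_\gamma=\sum_j\gamma_j\hat x_j$. Output $v=\bar x_\gamma$ for a minimizer of
$$\|\tilde x-\bar x_\gamma\|^2+\frac2k\sum_j\gamma_j\|\hat x_j-\bar x_\gamma\|^2.$$

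### 4.2 A Convex Program for the Leaves

Given the prototypes, consider
$$\begin{aligned}\inf_{a\in\mathbb R^M,\ z_l\in\mathcal Z}\quad&\sum_m\hat p_ma_m\\ \text{s.t.}\quad&G_m(z_l)\le a_m+\min\{B,\lambda\|v_l-\hat x_m\|^2\}\quad\text{for all }l,m.\end{aligned}\tag{Leaf}$$
This convex program has at most $M2^D$ inequality constraints. It involves no integral or supremum over covariates.

**Theorem 2 (One Tree for All Convex Losses).** *For any covariates and any $(B,\lambda,\epsilon,D)$, there are gates and prototypes for one soft tree of depth at most $D$ with the following properties. They hold for all probabilities, outcomes, decision sets and losses satisfying Assumption 1.*

1. *The value of (Leaf) is at most $F^*$.*
2. *For every feasible $(a,z)$, the tree $f=\sum_lp_lz_l$ satisfies*
$$F(f)\le\sum_m\hat p_ma_m+C\min\Big\{B,\ \frac{BL}{D}+\sqrt{B\lambda\epsilon L\Big(1+\frac dD\Big)}\Big\}.\tag{4}$$

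The proof is in Appendix B.3. When $D=O(\log M)$, both the tree and (Leaf) have a number of nodes and constraints polynomial in $M$.

**Remark 2 (Radius-constrained Model).** Suppose that $0\le\Psi\le B$, and write $F_\lambda$ for (2). The dual objective with effective radius $\bar\rho>0$ is $\inf_{\lambda>0}\{\lambda\bar\rho+F_\lambda(f)\}$. Its optimal value is at most $B$, so a minimizing sequence of pairs $(\lambda,f)$ has $\limsup\lambda\le B/\bar\rho$. Applying Theorem 2 along this sequence bounds the gap by
$$CB\Big(L/D+\sqrt{\epsilon L(1+d/D)/\bar\rho}\Big).$$
For $\epsilon=0$, this is $CBL/D$ at every radius. ♣

## 5 Lower Bounds for the Newsvendor Problem

Zhang and Wang (2026) argue that an SRF is easy to read because a few routes typically dominate its decision. We make this property precise. In a forest of $T$ trees, the *weight* of a node at $x$ is $1/T$ times the probability of reaching it. The forest is *$s$-sparse* if, for each $x$, some set of at most $s$ leaves has total weight at least $0.95$.

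**Theorem 3 (Newsvendor Lower Bounds).** *There is a universal constant $c>0$ such that the following holds when $M\ge d^3$ and $\log M\le cd$. For all $B,\lambda>0$ and $\epsilon\ge0$, there is an instance of Example 1 in which $f\in\mathcal F_D$ satisfies $F(f)\ge F^*+B/4$ in each of these cases:*

1. *$D+\log M\le cd\,\min\{1,\lambda\epsilon\log M/B\}$;*
2. *$f$ is $s$-sparse and $sD\le cd$.*

*Both conclusions remain true if hard gates are allowed.*

The proof is in Appendix B.5.

**Remark 3 (Regularization and Depth).** The constants in the gradient analysis of Zhang and Wang (2026) contain $e^{B/\lambda\epsilon}$. Suppose this factor is at most $M^A$ for some $A\ge1$. By case 1, a gap below $B/4$ then requires $D>cd/A-\log M$. So the regularization that keeps these constants polynomial rules out shallow forests in the worst case. Theorem 2 covers the opposite regime of small $\epsilon$. ♣

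**Remark 4 (Soft versus Hard Trees).** Take $M=d^3$ with $d$ large, and let $\lambda\epsilon d\le B$. On the instance of Theorem 3, a soft tree of depth $O(\log d)$ has gap at most $B/100$. A hard tree is $1$-sparse, so it needs depth $\Omega(d)$ to have gap below $B/4$. Averaging over routes therefore reduces the depth exponentially. Any forest that achieves this must spread its weight over $\Omega(d/\log d)$ routes at some covariate. ♣

## 6 Conclusion

We have determined the price of a depth limit in contextual Wasserstein and Sinkhorn DRO. One soft tree with loss-independent gates attains the optimal rate, and no number of additional trees improves it in the worst case. Whether logarithmic depth suffices is decided by the ratio $\lambda\epsilon d/B$.

The results concern the quadratic transport cost, and the rate is shown to be sharp only in the range of Theorem 1. The lower bound for the full rate uses a high-dimensional decision set. For scalar decisions, we prove only the constant-gap bounds of Theorem 3. Our gates are dense and steep, and the constants have not been optimized. The corresponding rate for sparse gates remains open.

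# Appendix

## A Related Literature

*On optimal robust policies.* Zhang et al. (2024) and Yang et al. (2026) characterize optimal transport-robust policies for one-dimensional decisions. García Trillos and García Trillos (2025) give dual formulations over all measurable classifiers with convex losses. The variables $a_m$ in (Leaf) play the role of the potentials in such formulations. These works do not restrict the policy to be a tree.

*On the cost of using trees.* The term "price of interpretability" is taken from Bertsimas et al. (2019), and Dasgupta et al. (2020) study an analogue for clustering. The closest result we know is by Moshkovitz et al. (2021). For $r$-separated binary data in $[-1,1]^d$, they obtain axis-aligned trees of depth $O(d/r)$ and an exponential lower bound on size. Vos and Verwer (2021) compute optimal robust classification trees. Xu et al. (2026) analyze the statistical accuracy of optimal trees, and Bonasera and Pisinger (2026) hedge contextual decisions against sets of near-optimal trees. Soft trees go back to Jordan and Jacobs (1994); see Jiang and Tanner (1999) for approximation of smooth targets and Frosst and Hinton (2017) for distillation. We know of no earlier sharp bound on the gap in Definition 2.

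*On the techniques.* Step 1 of Algorithm 1 combines random projections for nearest-neighbor search (Kleinberg, 1997) with multiplicative weights (Littlestone and Warmuth, 1994). Step 2 is the linear one-bit estimator (Plan and Vershynin, 2013), recentered adaptively as in Baraniuk et al. (2017). The objective in Step 4 is the Q-aggregation criterion (Dai et al., 2012). We also use Maurey's sampling argument (Pisier, 1981) and the idea behind Newman's (1991) reduction of randomness. The lower bounds are related to the limits of adaptive sensing (Arias-Castro et al., 2013), and they use truncated likelihood ratios in the spirit of Simchowitz et al. (2018).

## B Omitted Proofs

### B.1 Normalization and Basic Inequalities

The loss and outcomes enter (2) only through the functions $G_m$. Divide these by $B$, and multiply the covariates by $\sqrt{\lambda/B}$. This preserves $\mathcal F_D$, divides $F$ by $B$, and replaces $(B,\lambda,\epsilon)$ by $(1,1,\lambda\epsilon/B)$. We therefore assume $B=\lambda=1$ throughout this appendix.

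For bounded Borel $h$ and any $u,v$,
$$\mathcal S[h](u)\ge\mathbb Eh(v+\xi)-\|v-u\|^2.\tag{5}$$
This is immediate for $\epsilon=0$. For $\epsilon>0$, change measure from $u+\xi$ to $v+\xi$ and apply Jensen's inequality. The Kullback–Leibler divergence between these laws is $\|v-u\|^2/\epsilon$.

Next, let $\gamma\in\Delta_M$. The average of $k$ independent covariates drawn from $\gamma$ lies in $N_k$. Taking its expected squared distance to $x$ gives Maurey's inequality,
$$\rho_k(x)^2\le\|x-\bar x_\gamma\|^2+\frac1k\sum_j\gamma_j\|\hat x_j-\bar x_\gamma\|^2.\tag{6}$$

Finally, for $0\le\theta\le1/2$,
$$\mathcal S\big[\|\cdot-\hat x_m\|^2-(1-\theta)\rho_k^2\big](\hat x_m)\le\epsilon(k\log M+\theta d).\tag{7}$$
For $\epsilon=0$, the left side is zero. For $\epsilon>0$, it equals
$$\epsilon\log\int(\pi\epsilon)^{-d/2}\max_{v\in N_k}e^{-(1-\theta)\|x-v\|^2/\epsilon}\,dx\le\epsilon\log\big(M^k(1-\theta)^{-d/2}\big),$$
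and $-\log(1-\theta)\le2\theta$.

### B.2 Proof of Proposition 1 in Section 4.1

We first analyze the steps of Algorithm 1 for a fixed $x$. Write $\rho=\rho_k(x)$.

**Lemma 1 (Search).** *Step 1 satisfies $\Pr(\|x-x_0\|>8\rho)\le M^ke^{-n/16}$.*

*Proof.* Let $v^*\in N_k$ be nearest to $x$, and call a pivot *far* if its distance from $x$ exceeds $8\rho$. Consider one round, conditionally on the past. Let $\varphi$ be the fraction of the total weight that is halved, and let $\iota$ indicate that the weight of $v^*$ is halved.

Let $V'$ be an independent copy of the pivot $V$. Fix $g$, and put $A=\langle g,V-x\rangle$ and $A'=\langle g,V'-x\rangle$. The weight of $V'$ is halved exactly when $A'\le A\le0$ or $A'\ge A>0$. The variables $A$ and $A'$ are i.i.d. With $p=\Pr(A\le0)$, this event therefore has probability at least $(p^2+(1-p)^2)/2\ge1/4$. Thus $\mathbb E\varphi\ge1/4$.

If $V$ is far, the vectors $x-V$ and $v^*-V$ are nonzero and form an angle of at most $\arcsin(1/8)\le\pi/16$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Thus $\Pr(\iota=1,\ V\text{ far})\le1/16$.

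Let $\Phi$ be the total weight divided by the weight of $v^*$. One round multiplies $\Phi$ by $(1-\varphi/2)2^\iota\le1-\varphi/2+\iota$. The expectation of this factor on the event that $V$ is far is at most $7/8+1/16=15/16$. Initially $\Phi\le M^k$, and always $\Phi\ge1$. So all $n$ pivots are far with probability at most $M^k(15/16)^n$. ∎

**Lemma 2 (Estimation).** *Fix $x_0$, and suppose that $r:=\|x-x_0\|\le n$ and $L\le n$. Fix at most $M$ unit vectors $e_j$, and let $\zeta=\max_j|\langle\tilde x-x,e_j\rangle|$. Then $\mathbb E\zeta^2\le C_1(r^2L/n+n^{-2})$ for a universal $C_1\ge1$.*

*Proof.* Let $u=(x-x_0)/r$, with $u=0$ if $r=0$. Rotation invariance gives $\mathbb E\tilde u=u$. The variable $\operatorname{sign}\langle g_t,x-x_0\rangle\langle g_t,e_j\rangle$ has the absolute value of a standard Gaussian. Hence $\langle\tilde u-u,e_j\rangle$ is sub-Gaussian with variance proxy $C/n$, and
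$$\mathbb E\max_j\langle\tilde u-u,e_j\rangle^2\le CL/n.$$

In Step 3, $Y=\langle g,x-x_0\rangle$ has law $\mathcal N(0,r^2)$, so $\sqrt{\pi/2}\,\mathbb E|Y|=r$. Its clipping error has second moment at most $\mathbb EY^4/n^6\le3/n^2$, and its rounding error is at most $1/n$. Averaging $\lceil n/L\rceil$ samples gives
$$\mathbb E(\tilde r-r)^2\le C(r^2L/n+n^{-2}),\qquad \mathbb E\tilde r^2\le C(r^2+n^{-2}).$$
The claim follows from $\tilde x-x=(\tilde r-r)u+\tilde r(\tilde u-u)$ and the independence of $\tilde r$ and $\tilde u$. ∎

**Lemma 3 (Prototype).** *Fix $m$, and define $\zeta$ using $e_j=(\hat x_j-\hat x_m)/\|\hat x_j-\hat x_m\|$ for $j\ne m$. For $k\ge4$, the output of Step 4 satisfies*
$$\min\{1,\|v-\hat x_m\|^2\}\le\frac4k+\|x-\hat x_m\|^2-\rho^2+k\zeta^2.$$

*Proof.* The objective in Step 4 equals
$$\Big(1-\frac2k\Big)\|\tilde x-\bar x_\gamma\|^2+\frac2k\sum_j\gamma_j\|\tilde x-\hat x_j\|^2.$$
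So all minimizers give the same $v$, which is continuous in $\tilde x$.

Translate so that $\hat x_m=0$, and put $S^2=\sum_j\gamma_j\|\hat x_j\|^2$ for a minimizer $\gamma$. Moving a fraction $t$ of the mass of $\gamma$ to index $m$ gives the objective value
$$\|\tilde x-(1-t)v\|^2+\frac2k\big((1-t)S^2-(1-t)^2\|v\|^2\big).$$
Its derivative at $t=0$ is nonnegative, which means that
$$\Big(1-\frac4k\Big)\|v\|^2\le2\langle\tilde x,v\rangle-\|v\|^2-\frac{2S^2}k.$$
Moreover,
$$2\langle\tilde x-x,v\rangle\le2\zeta\sum_j\gamma_j\|\hat x_j\|\le2\zeta S\le k\zeta^2+S^2/k.$$
Combining the last two inequalities and using (6), we get
$$\Big(1-\frac4k\Big)\|v\|^2\le\|x\|^2-\Big(\|x-v\|^2+\frac{S^2}k\Big)+k\zeta^2\le\|x\|^2-\rho^2+k\zeta^2.$$
Finally, $\min\{1,\|v\|^2\}\le\frac4k+(1-\frac4k)\|v\|^2$. ∎

*Proof of Proposition 1.* Let $n=\lfloor D/C_2\rfloor$. We first choose $C_2$ large, and then choose $C_0$ large in terms of $C_1$ and $C_2$. Since $\theta\le1/2$, we can ensure that
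$$n\ge64C_1kL,\qquad\theta\ge64C_1kL/n.$$
As $\log n\le L\le n$, Algorithm 1 makes $O(n)$ queries. We add $O(L)=O(n)$ levels below. For large $C_2$, the total depth is therefore at most $D$.

**Step 1. A random hard tree.** Each realization $\omega$ of the algorithm's randomness defines a hard tree with a prototype at each leaf. We remove any gate with $w=0$, since its answer is constant. Let $v_\omega(x)$ be the output, and put
$$\ell_{m,\omega}(x)=\min\{1,\|v_\omega(x)-\hat x_m\|^2\},\qquad h_m(x)=\|x-\hat x_m\|^2-(1-\theta)\rho_k(x)^2.$$
Since $\hat x_m\in N_k$, we have $h_m(x)\ge\theta\|x-\hat x_m\|^2\ge\theta\rho^2$. We claim that
$$\mathbb E\,\ell_{m,\omega}(x)\le6/k+h_m(x).\tag{8}$$

If $\theta\rho^2\ge1$, this is trivial. Otherwise, $8\rho\le8\sqrt n\le n$. By Lemma 1, $\|x-x_0\|\le8\rho$ except with probability $e^{-3kL}\le1/k$. Conditionally on such an $x_0$, Lemma 2 gives $k\,\mathbb E\zeta^2\le\theta\rho^2+1/k$. Lemma 3 now yields (8).

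**Step 2. Finitely many trees.** Draw $T$ independent realizations $\omega_1,\dots,\omega_T$. Together they have at most $T2^D$ gates, which produce at most $(T2^D+1)^d$ answer patterns as $x$ varies. So the vector $(\ell_{m,\omega_t}(x))_{t\le T}\in[0,1]^T$ takes at most $M(T2^D+1)^d$ values as $(m,x)$ varies. Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\sup_{m,\ x\in\mathbb Q^d}\Big(\frac1T\sum_t\ell_{m,\omega_t}(x)-\mathbb E\ell_{m,\omega}(x)\Big)\le2\sqrt{\frac{2\log\big(M(T2^D+1)^d\big)}{T}}.$$
Because $k,L\le D$, the right side is at most $1/k$ for some power of two $T\le C(dD)^3$. Fix realizations for which the supremum is at most $1/k$. Then
$$\frac1T\sum_t\ell_{m,\omega_t}(x)\le\phi_m(x):=\min\{1,\,7/k+h_m(x)\}\tag{9}$$
for all rational $x$. Off the gate hyperplanes, the left side is locally constant and $\phi_m$ is continuous. So (9) holds at every point off these hyperplanes.

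**Step 3. One soft tree.** Each $\phi_m$ equals one outside a bounded set, so it is uniformly continuous. Let $J\in[dk,2dk)$ be a power of two. Choose generic shifts $\eta_1,\dots,\eta_J\in\mathbb R^d$, small enough that $\phi_m(x+\eta_j)\le\phi_m(x)+1/k$ for all $x,m,j$.

Take any $d+1$ distinct indices $j_0,\dots,j_d$ and any gates $(w_i,b_i)$, $0\le i\le d$. Fix a nontrivial relation $\sum_i\beta_iw_i=0$. The sum
$$\sum_i\beta_i\big(\langle w_i,x+\eta_{j_i}\rangle+b_i\big)$$
does not depend on $x$. It is a nonconstant affine function of the shifts, so it is nonzero for generic shifts. There are finitely many such sums. Hence there is $\tau>0$ with the following property: for every $x$, all but at most $d$ indices $j$ satisfy $|\langle w,x+\eta_j\rangle+b|\ge\tau$ at every gate.

Consider the $TJ$ shifted trees $x\mapsto v_{\omega_t}(x+\eta_j)$. Replace their hard gates by sigmoids so steep that, at margin $\tau$, the hard route is followed with probability at least $1-1/k$. Place these trees below $\log_2(TJ)=O(L)$ levels of gates with $w=0$ and $b=0$. By (9), the left side of (3) is at most
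$$\phi_m(x)+\frac1k+\frac dJ+\frac1k\le\frac{10}k+h_m(x).\qquad∎$$

### B.3 Proof of Theorem 2 in Section 4.2

Part 1 holds for any prototypes. Given a policy $f$, set
$$a_m=\mathcal S[G_m\circ f](\hat x_m),\qquad z_l=\mathbb Ef(v_l+\xi)\in\mathcal Z.$$
Jensen's inequality and (5) give $G_m(z_l)\le a_m+\|v_l-\hat x_m\|^2$. Also, $G_m(z_l)\le\inf G_m+1\le a_m+1$. So $(a,z)$ is feasible, with value $F(f)$.

For part 2, let $Q=\epsilon L(1+d/D)$, and take
$$k=\big\lfloor\min\{D/(2C_0L),\ Q^{-1/2}\}\big\rfloor,$$
with $0^{-1/2}=\infty$. For any tree and any feasible $(a,z)$, convexity gives
$$G_m(f(x))\le a_m+\sum_lp_l(x)\min\{1,\|v_l-\hat x_m\|^2\}.$$
In particular, $F(f)\le\sum_m\hat p_ma_m+1$. If $k<4$, this already proves (4) with a one-leaf tree. Otherwise, use the tree of Proposition 1. By (3) and (7),
$$F(f)-\sum_m\hat p_ma_m\le\frac{10}k+\epsilon(k\log M+\theta d)\le\frac{10}k+CkQ\le C\Big(\frac LD+\sqrt Q\Big).\qquad∎$$

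### B.4 Two Lemmas for the Lower Bounds

From now on, $M\ge d^3$ and $\log M\le cd$. Taking $c$ small makes both $d$ and $M$ as large as needed. Put $\kappa_q:=8(q+\log M)/d$.

**Lemma 4 (Covariates and Labels).** *There are $u_1,\dots,u_M\in\mathbb R^d$ and $\chi_1,\dots,\chi_M\in\{\pm1\}$ with the following properties.*

*(a) If $\gamma\in\mathbb R^M$ has at most $d/(64\log M)$ nonzero entries, then $\frac12\|\gamma\|\le\|\sum_m\gamma_mu_m\|\le2\|\gamma\|$.*

*(b) If $P$ is an orthogonal projection of rank $q$ and $S\subset[M]$ has size $d$, then $\frac1d\sum_{m\in S}\|Pu_m\|^2\le\kappa_q$.*

*(c) For every polynomial $h$ of degree at most two, $\big|\sum_{m:h(u_m)>0}\chi_m\big|\le Cd\sqrt{M\log M}$.*

*Proof.* Draw $u_m\sim\mathcal N(0,I/d)$ independently. We use three facts about a $d\times s$ standard Gaussian matrix $\Gamma$ with $s\le d$ (Davidson and Szarek, 2001):

- Its expected operator norm is at most $\sqrt d+\sqrt s$.
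- All its singular values lie within $\sqrt s+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$.
- A function of $\Gamma$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$.

For (a), take $t=\sqrt d/4$. A union bound over supports gives failure probability at most $2e^{-d/64}$.

For (b), let $\Gamma$ have columns $\sqrt d\,u_m$ for $m\in S$. The supremum of $\|P\Gamma\|_{\mathrm F}$ over rank-$q$ projections is $1$-Lipschitz, with mean at most $2\sqrt{qd}$. Take $t=2\sqrt{d\log M}$ and a union bound over $S$ and $q$. Except with probability $dM^{-d}$,
$$\sum_{m\in S}\|Pu_m\|^2\le\big(2\sqrt q+2\sqrt{\log M}\big)^2\le d\kappa_q.$$

For (c), fix vectors satisfying (a) and (b). Positivity sets of quadratic polynomials have VC dimension at most $\binom{d+2}2$. By Sauer's lemma, they cut out at most $M^{Cd^2}$ subsets of the vectors. Independent uniform signs then satisfy (c) with positive probability, by Hoeffding's inequality and a union bound. ∎

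A *$q$-query procedure* deterministically chooses vectors $w_1,\dots,w_q$, each as a Borel function of the earlier answers. It receives the exact answers $o_t=\langle w_t,x\rangle$ and outputs a function of them. For $q\le d$, orthogonalization and padding let us assume that the $w_t$ are orthonormal. Let $P$ be the projection onto their span.

Every $f\in\mathcal F_D$ is a mixture of hard trees of depth $D$. To see this, choose one of its trees uniformly and add an independent logistic variable to each gate offset. Each resulting hard tree is a $D$-query procedure with at most $2^D$ outputs.

Suppose that $\epsilon>0$, and fix $\alpha>0$. Let $\mathbb P_m$ and $\mathbb P_0$ be the laws of the answers when $x=\alpha u_m+\xi$ and $x=\xi$, respectively. Put $\mu_t=\alpha\langle w_t,u_m\rangle$. Each query is orthogonal to the earlier ones, so under $\mathbb P_m$ the conditional law of $o_t$ is $\mathcal N(\mu_t,\epsilon/2)$. Therefore
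$$Z_m:=\frac{d\mathbb P_m}{d\mathbb P_0}=\exp\Big(\frac1\epsilon\sum_{t\le q}(2\mu_to_t-\mu_t^2)\Big).\tag{10}$$

**Lemma 5 (Adaptive Queries).** *Let $\Lambda=M^{1/12}$. If $48\alpha^2\kappa_q\le\epsilon\log M$, then every $q$-query procedure satisfies*
$$\frac1M\sum_m\mathbb P_m(Z_m>\Lambda)\le2M^{-1/24}.$$

*Proof.* Let $\nu_m$ be the largest $t\in\{0,\dots,q\}$ with $\sum_{i\le t}\langle w_i,u_m\rangle^2\le\kappa_q$. This is a stopping time, since $w_{t+1}$ is determined by the first $t$ answers. Let $\tilde Z_m$ be (10) with the sum stopped at $\nu_m$. It is the likelihood ratio of the stopped sequence of answers, and
$$\tilde Z_m^2=\exp\Big(\frac1\epsilon\sum_{t\le\nu_m}(4\mu_to_t-4\mu_t^2)\Big)\exp\Big(\frac2\epsilon\sum_{t\le\nu_m}\mu_t^2\Big).$$
The first factor is a stopped exponential martingale with $\mathbb P_0$-mean one. The second is at most $e^{2\alpha^2\kappa_q/\epsilon}\le M^{1/24}$. Thus $\mathbb E_0\tilde Z_m^2\le M^{1/24}$. By Markov's inequality and Cauchy–Schwarz,
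$$\mathbb P_m(Z_m>\Lambda)\le\mathbb P_m(\tilde Z_m>\Lambda)+\mathbb P_m(\nu_m<q)\le\frac{M^{1/24}}\Lambda+\sqrt{M^{1/24}\,\mathbb P_0(\nu_m<q)}.$$
The event $\nu_m<q$ means that $\|Pu_m\|^2>\kappa_q$. By Lemma 4(b), for every sequence of answers this holds for fewer than $d$ indices. So the average of $\mathbb P_0(\nu_m<q)$ over $m$ is at most $d/M\le M^{-2/3}$. Concavity of the square root completes the proof. ∎

### B.5 Proof of Theorem 3 in Section 5

**The instance.** Take $\hat p_m=1/M$, $n_m=1$ and $\hat x_m=\alpha u_m$, where $\alpha^2=8+16\epsilon\log M$. We work with $\mathcal Z=[0,1]$ and
$$G_m(z)=\tfrac12-\chi_m\big(z-\tfrac12\big).$$

These functions come from Example 1 as follows. In the original units, take the order interval $[H,H+B]$. Let the demand be $0$ if $\chi_m=-1$ and $2H+B$ otherwise. We have $|z-y|=z-y+2(y-z)^+$, and the last term lies between $0$ and $2(y-H)^+$. At demand $0$, its effect on $\mathcal S$ vanishes uniformly in $z$ as $H\to\infty$. This follows from dominated convergence when $\epsilon>0$, and directly when $\epsilon=0$. The other demand is symmetric. So, up to additive constants, the normalized $G_m$ converge uniformly to those displayed. It suffices to prove a gap of at least $0.3$ in the limit.

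**The optimal value.** Consider the rule that finds the nearest covariate $\hat x_j$ and takes the decision with $G_j(z)=0$. By Lemma 4(a), squared distances between covariates are at least $\alpha^2/2$.

For $\epsilon=0$, causing an error costs the adversary at least $\alpha^2/8=1$, so $F^*=0$. For $\epsilon>0$, the error probability at $\hat x_m+\xi$ is at most $Me^{-\alpha^2/(8\epsilon)}=e^{-1/\epsilon}/M$. Hence
$$F^*\le\epsilon(e^{1/\epsilon}-1)e^{-1/\epsilon}/M\le1/M\le0.01.$$

**Case 1.** Consider a $q$-query procedure with output $z\in[0,1]$, under the hypothesis of Lemma 5. For fixed answers and $t>0$, (10) shows that the set $\{m:Z_m>t\}$ is defined by a quadratic inequality in $u_m$. Integrating Lemma 4(c) over $t\in(0,\Lambda)$ gives
$$\Big|\frac1M\sum_m\chi_m\min\{Z_m,\Lambda\}\Big|\le C\Lambda d\sqrt{\frac{\log M}M}\le CM^{-1/12}\sqrt{\log M}.$$
Also, $\mathbb E_0(Z_m-\Lambda)^+\le\mathbb P_m(Z_m>\Lambda)$. Since $\mathbb E_m[z-\frac12]=\mathbb E_0[Z_m(z-\frac12)]$, Lemma 5 yields
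$$\frac1M\sum_m\mathbb E_mG_m(z)\ge\frac12-CM^{-1/12}\sqrt{\log M}-2M^{-1/24}\ge0.49.\tag{11}$$

We have $\alpha^2\le24\max\{1,\epsilon\log M\}$. For small $c$, the condition of case 1 therefore implies the hypothesis of Lemma 5 with $q=D$. As $G_m$ is affine, (11) extends to mixtures of procedures. By (5) with $v=u$, we get $F(f)\ge0.49$.

**Case 2.** Explore the forest from the roots, evaluating the gate at every node of weight at least $1/(20s)$. A node's weight is determined by the gates of its ancestors, whose weights are at least as large. Each level has at most $20s$ such nodes. So this is a $q$-query procedure with $q=20sD$.

The procedure finds all leaves of weight at least $1/(20s)$. By sparsity, these have total weight at least $0.9$. Let $f'(x)\in[0,1]$ be their contribution to $f(x)$. Then $|f-f'|\le0.1$, and so $F(f)\ge F(f')-0.1$.

If $\epsilon\log M\ge1$, Lemma 5 applies for small $c$, and (11) gives $F(f')\ge0.49$.

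If $\epsilon\log M<1$, then $\alpha^2\le24$, and we use the inequality
$$\mathcal S[G_m\circ f'](\hat x_m)\ge\mathbb E_0G_m(f')-\alpha^2\,\mathbb E_0\|Pu_m\|^2.$$
For $\epsilon>0$, this is Jensen's inequality applied to $\epsilon\log\mathbb E_0[Z_me^{G_m(f')/\epsilon}]$. For $\epsilon=0$, let $\mathbb E_0$ denote evaluation on the run with input $0$. The input $\alpha(I-P)u_m$ produces the same answers as that run, and its squared distance from $\hat x_m$ is $\alpha^2\|Pu_m\|^2$. So the inequality holds in this case too.

Now average over $m$. Lemma 4(c) with $h=1$ gives $\frac1M\sum_mG_m(z)\ge0.49$ for every $z$. Averaging Lemma 4(b) over $S$ gives $\frac1M\sum_m\|Pu_m\|^2\le\kappa_q$. Thus $F(f')\ge0.49-24\kappa_q\ge0.48$ for small $c$.

In every case, $F(f)-F^*\ge0.37$. The argument is unchanged if some gates are hard. ∎

### B.6 Proof of Theorem 1 in Section 3

Under the hypotheses, $L\le2\log M$ and $D\le d$. So the upper bound follows from Theorem 2.

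For the lower bound, we may assume that $D\ge\log M$. Indeed, $\mathsf P$ is nonincreasing in $D$, and $\mathcal R\ge1/2$ at $D=\lceil\log M\rceil$. Put $t=\epsilon\log M$ and
$$k=\Big\lceil20\min\Big\{\frac D{\log M},\ \sqrt{\frac D{td}}\Big\}\Big\rceil,$$
where the second entry is infinite if $t=0$. Then $k\le41/\mathcal R$ and $k\le21D/\log M$. For small $c$, it follows that $2k\le d/(64\log M)$ and $k\le M^{1/3}$.

**Step 1. The instance.** Let $\hat x_m=u_m/4$ and $\hat p_m=1/M$. The convex hull $K$ of the covariates has diameter at most one. Fix $\eta>0$, and let $\mathcal A\subset K$ be a finite $\eta$-net of $K$. Let $\mathcal Z$ be the simplex of distributions on $\mathcal A$, and define the linear functions
$$g_m(z)=\mathbb E_{a\sim z}\|a-\hat x_m\|^2\in[0,1].$$
Take $n_m=1$ and $\hat y_m=mH\in\mathbb R$. Set $\Psi(z,y)=g_j(z)$, where $\hat y_j$ is the outcome nearest to $y$. Assumption 1 holds, and $G_m\to g_m$ uniformly as $H\to\infty$. Since $\mathsf P(D)$ is a supremum, we may take $G_m=g_m$.

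**Step 2. The optimal value.** Let $\Pi$ be the Euclidean projection onto $K$. Consider the policy that selects a point $a(x)\in\mathcal A$ nearest to $\Pi x$. For each integer $j\ge1$, the projection inequality and (6) give
$$\begin{aligned}\|a(x)-\hat x_m\|^2&\le2\eta+\|x-\hat x_m\|^2-\|x-\Pi x\|^2\\&\le2\eta+\frac1j+\|x-\hat x_m\|^2-\rho_j(x)^2.\end{aligned}$$
By (7) with $\theta=0$, for $t\le1$,
$$F^*\le2\eta+\inf_{j\ge1}(1/j+tj)\le2\eta+3\sqrt t.\tag{12}$$

**Step 3. Reduction to recovering an index.** Fix $f\in\mathcal F_D$. Draw $m_1,\dots,m_k$ independently and uniformly from $[M]$. Put $v=\frac1k\sum_i\hat x_{m_i}$, and draw $a\sim f(v+\xi)$. Applying (5) at each $\hat x_{m_i}$ and averaging gives
$$F(f)\ge\mathbb E\Big[\frac1k\sum_i\big(\|a-\hat x_{m_i}\|^2-\|v-\hat x_{m_i}\|^2\big)\Big]=\mathbb E\|a-v\|^2.$$

For each $a\in\mathcal A$, fix a nearest point $v'\in N_k$ and a representation of $v'$ as an average of $k$ covariates. Let $\mathcal L(a)$ be the set of at most $k$ indices in that representation. Let $\gamma$ and $\gamma'$ be the weight vectors of $v$ and $v'$. By Lemma 4(a),
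$$2\|a-v\|\ge\|v-v'\|\ge\frac18\|\gamma-\gamma'\|\ge\frac{\sqrt{|\{i:m_i\notin\mathcal L(a)\}|}}{8k}.$$
By symmetry among the $m_i$,
$$F(f)\ge\frac{\Pr(m_1\notin\mathcal L(a))}{256k}.\tag{13}$$

**Step 4. The index cannot be recovered.** We show that $\Pr(m_1\in\mathcal L(a))\le1/2$. Write $f$ as a mixture of hard trees, and draw in advance one point of $\mathcal A$ from the distribution at each leaf. Condition on these choices, which are independent of the indices and of $\xi$. Then $a$ is a function of the leaf reached. By the definition of $k$, one of the following two cases holds.

Suppose first that $k\ge20D/\log M$. The leaf has entropy at most $D\log2$. The indices are independent and play symmetric roles, so the mutual information between $m_1$ and the leaf is at most $D\log2/k$. Fano's inequality for lists gives
$$\Pr(m_1\in\mathcal L(a))\le\frac{(D/k+1)\log2}{\log(M/k)}\le\frac12.$$

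Suppose instead that $t>0$ and $k^2\ge400D/(td)$. Condition also on $m_2,\dots,m_k$. The tree is then a $D$-query procedure applied to $\alpha u_{m_1}+\xi$, with $\alpha=1/(4k)$. Since $\kappa_D\le16D/d$, we have $48\alpha^2\kappa_D\le48D/(dk^2)\le t$. Lemma 5 gives
$$\Pr(m_1\in\mathcal L(a))\le\frac\Lambda M\sum_m\mathbb P_0(m\in\mathcal L(a))+2M^{-1/24}\le\frac{\Lambda k}M+2M^{-1/24}\le\frac12.$$

**Step 5. Conclusion.** By (13), every $f\in\mathcal F_D$ has $F(f)\ge1/(512k)\ge c_1\mathcal R$, where $c_1=1/(512\cdot41)$. Letting $\eta\to0$ in (12), we obtain
$$\mathsf P(D)\ge c_1\mathcal R-3\sqrt t\qquad\text{for }t\le1.$$
Choose $c$ small enough that $\sqrt{D/d}\le c_1/6$.

If $\sqrt t\le c_1/6$, then
$$\sqrt t\le\frac{c_1}6\min\Big\{1,\sqrt{td/D}\Big\}\le\frac{c_1}6\mathcal R,$$
and therefore $\mathsf P(D)\ge c_1\mathcal R/2$.

Otherwise, $t$ exceeds the universal constant $(c_1/6)^2$. After decreasing $c$ once more, case 1 of Theorem 3 applies and gives $\mathsf P(D)\ge1/4\ge\mathcal R/4$. ∎
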